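# Commutators, Anticommutators and Broadcast Timing in Consensus on Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which matrix weights make the timing of broadcasts irrelevant to consensus. Each agent of an undirected network is driven by its own current state and by the states last broadcast by its neighbors. We fix a finite set of positive semi-definite weights with definite sum, and consider all networks built from it whose Laplacian null space is the consensus space. All of them reach consensus under every schedule with bounded gaps if and only if the weights commute. Otherwise one of them diverges exponentially under a periodic schedule, although no message is delayed or lost. For broadcasts with a common, sufficiently long period and arbitrary phases, the exact condition becomes $PQ+QP\succeq0$ for all weights $P,Q$. For arbitrary weights, a local test that cancels some broadcasts restores consensus, provided that the scheduled gaps are bounded above and below and neighbors are not scheduled together. The results cover leaderless and leader-follower networks.

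## 1. Introduction

In a matrix-weighted network, an edge couples different coordinates of the states of neighboring agents. Under continuous communication, consensus and bipartite consensus are decided by the null space of the Laplacian [2, 3].

When communication is intermittent, one must also decide when to broadcast. Pan, Shao, Li and Liu [1] extended the dynamic triggering rule of Yi et al. [4] to matrix weights, and identified non-commutativity as an obstacle to the Lyapunov analysis. Their protocol, however, needs a timing rule even on a single scalar edge, because each agent uses an outdated copy of its own state. If agents use their current states instead, scalar networks converge under every schedule with bounded gaps. Results of this kind were proved by Xiao and Wang [5]. It is therefore natural to ask whether non-commutativity only obstructs a method of proof, or whether it makes a timing rule necessary.

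Existing asynchronous results for matrix weights give sufficient conditions. Randomized updates with restricted step sizes are treated in [6, 7]. Zhao et al. [8] allow every schedule with a given delay bound, provided that the step size is small enough. For the related estimation problem, Barooah and Hespanha [9] prove convergence under link failures when the covariances are all equal or all diagonal, which are commuting cases. Divergence of asynchronous linear iterations goes back to Chazan and Miranker [10]. Their criterion concerns iterations with arbitrary delays and does not detect the instability found here (Remark 1).

This paper answers the question with two exact criteria on the set of available weights. Commutativity characterizes consensus on all networks under all schedules with bounded gaps (Theorem 1). In particular, two weights arbitrarily close to the identity can produce exponential divergence. Positivity of the anticommutators characterizes consensus on all networks under a long common period with arbitrary phases (Theorem 2). This gives the sharp bound $3+2\sqrt2$ on condition numbers in that regime. We also give a triggering condition that stabilizes the divergent schedules of Theorem 1 by removing broadcasts (Theorem 3). Unlike the protocol of [1], the one studied here need not preserve the average of the states.

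§2 introduces the model. Leaderless and leader-follower networks are treated in §3 and §4. §5 contains examples, §6 concludes, and §7 collects auxiliary lemmas.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. For $W\succeq0$, let $\langle y,z\rangle_W=y^TWz$ and $\|y\|_W^2=y^TWy$. If $W\succ0$, then $\|\cdot\|_W$ also denotes the induced operator norm.

Throughout, $\mathcal W=\{W_1,\dots,W_\nu\}$ is a set of nonzero positive semi-definite $d\times d$ matrices with $\sum_aW_a\succ0$. We put
$$\mathcal C=\Big\{\sum_ac_aW_a:\ c_a>0\text{ for all }a\Big\}.$$
Every element of $\mathcal C$ is positive definite.

### 2.2 Matrix-weighted Networks

Consider a simple undirected graph on $n\ge2$ agents with weights $A_{ij}=A_{ji}\succeq0$, where $A_{ij}=0$ off the edges. Let
$$A=[A_{ij}],\qquad D_i=\sum_jA_{ij},\qquad D=\mathrm{diag}(D_i),\qquad L=D-A.$$
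A structurally balanced signed network reduces to this case by changing the signs of the states in one part [3]. All results below therefore apply to bipartite consensus as well.

**Assumption 1.** $\mathrm{null}(L)=\mathrm{range}(\mathbf 1_n\otimes I_d)$.

This is the standing assumption of [1], and it implies $D_i\succ0$. A *$\mathcal W$-network* is a network satisfying Assumption 1 whose edge weights all belong to $\mathcal W$.

Agent $i$ broadcasts at times $0=t_1^i<t_2^i<\cdots\to\infty$, and $\hat x_i(t)=x_i(t_k^i)$ on $[t^i_k,t^i_{k+1})$. The protocol is
$$\dot x_i=u_i=-D_ix_i+\sum_jA_{ij}\hat x_j.\tag{1}$$
The protocol of [1] has $\hat x_i$ in place of $x_i$ on the right.

**Definition 1.** A schedule has *bounded gaps* if $\sup_{i,k}(t_{k+1}^i-t_k^i)<\infty$. It is *periodic* if its pattern on some interval $(0,T]$ repeats. It has *common period* $h$ if the positive broadcast times of agent $i$ are $\phi_i+kh$, $k\ge0$, with phases $\phi_i\in(0,h]$.

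**Definition 2.** The system *reaches consensus* if every solution converges exponentially to a point of $\mathrm{null}(L)$. It *diverges* if $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|>0$ for some $x(0)$, and hence for all $x(0)$ outside a proper subspace.

Let $e=\hat x-x$ and $V=\frac12\hat x^TL\hat x$. Let $y(t)=\hat x(t)-\hat x(t^-)$ be the increment broadcast at time $t$. We have $L\hat x=De-u$, and $y_i(t)=-e_i(t^-)$ for each broadcasting agent. Therefore
$$V(t)-V(t^-)=-y^Tu(t^-)-\tfrac12y^T(D+A)y.\tag{2}$$
Moreover $\dot u=-Du$ between broadcasts, so
$$u(t)=e^{-(t-t_0)D}u(t_0)+\sum_{t_0<s\le t}e^{-(t-s)D}Ay(s).\tag{3}$$

### 2.3 Period Maps and Scaled Networks

A periodic schedule has a linear *period map* $\Phi:(x(0),\hat x(0))\mapsto(x(T),\hat x(T))$. Call a linear map $\Phi$ on such pairs *expanding* if $\limsup_k\|\Phi^k(z,z)\|^{1/k}>1$ for some $z$. An expanding period map implies divergence, and the property is open (Lemma 1). A map is expanding if it ignores $x$ and acts on $\hat x$ with spectral radius greater than one.

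A *scaled network* is a connected graph with weights in $\mathcal C$ and integer masses $m_i\ge1$, in which $\dot x_i$ in (1) is replaced by $m_i\dot x_i$. If the weights have rational coefficients, Lemma 2 reproduces its solutions on a $\mathcal W$-network.

## 3. Leaderless Matrix-weighted Networks

We begin with unrestricted schedules.

**Theorem 1.**

(a) *If the matrices in $\mathcal W$ commute, every $\mathcal W$-network reaches consensus under every schedule with bounded gaps.*

(b) *Otherwise, some $\mathcal W$-network diverges under a periodic schedule in which no two agents broadcast at the same positive time.*

*Proof of (a).* This is the usual scalar argument. In a common orthonormal eigenbasis, (1) splits into $d$ systems $\dot x_i=\sum_ja_{ij}(\hat x_j-x_i)$. In each of them, the positive weights form a connected graph by Assumption 1. The interval spanned by the $2n$ numbers $x_i,\hat x_i$ never grows. Normalize it to $[0,1]$ at time $t_0$, reflecting if necessary so that $x_1(t_0)\ge\frac12$.

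Let $\bar h$ bound the gaps, let $\Delta$ bound the weighted degrees, and let $a$ be the least positive weight. Put $t_1=t_0+n(\bar h+1)$. For every $i,j$ we have $\dot x_i\ge-\Delta x_i+a_{ij}\hat x_j$. In particular, $x_1\ge\frac12e^{-\Delta(t_1-t_0)}$ on $[t_0,t_1]$.

If $x_j\ge c$ on $[t',t_1]$, then $\hat x_j\ge c$ on $[t'+\bar h,t_1]$. Whenever $a_{ij}>0$, it follows that $x_i\ge ae^{-\Delta}c$ on $[t'+\bar h+1,t_1]$. Hence all $2n$ numbers exceed a fixed positive constant at $t_1$, and the interval shrinks exponentially.

*Proof of (b).* Adding a small multiple of $\sum_aW_a$ to two non-commuting weights gives non-commuting $P,Q\in\mathcal C$. We construct a path of fast nodes attached to a slow hub. If the path relaxed completely to the hub's message in each period, the hub would alternate between two values forever. We make the path overshoot slightly, so that this oscillation grows.

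*Step 1: a matrix that reverses a direction.* Put $R=P^{-1}Q$ and $X=e^{-P}$. Both are self-adjoint for $\langle\cdot,\cdot\rangle_P$. Since $R$ does not commute with $P$, some spectral projector $E$ of $R$ does not commute with $X$. Put $E'=I-E$. Then $EXE'\ne0$, since otherwise its adjoint $E'XE$ would vanish too and $X$ would commute with $E$. Define
$$F_1=E+\delta E',\qquad F_2=E'+\delta E,\qquad M=F_2\big[XF_1+(I-X)F_1X\big].$$
At $\delta=0$ we have $M=E'XE(I-X)$. This matrix preserves $\mathrm{range}(E')$ and acts there as
$$-E'XEXE'=-(EXE')^*(EXE'),$$
where the adjoint is taken in $\langle\cdot,\cdot\rangle_P$. It thus has a negative eigenvalue. Fix $\delta>0$ so small that $M$ has an eigenvalue with negative real part.

*Step 2: the network.* By Lemma 3, there are $H_j,U_j\in\mathcal C$ such that
$$F_1=(H_{l-1}^{-1}U_{l-1})\cdots(H_2^{-1}U_2),\qquad F_2=(H_k^{-1}U_k)\cdots(H_{l+1}^{-1}U_{l+1}).$$
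Set $H_1=U_1=H_l=U_l=P$. Set $H_0=cH_k-\sum_{j=1}^kH_j$, with $c$ so large that $H_0\in\mathcal C$.

The scaled network has path nodes $0,\dots,k$ of mass one and a hub $\star$ of mass $m$. The edge $\{j-1,j\}$ has weight $\eta U_j$, where $\eta>0$ is small. The edge $\{\star,j\}$ has weight $H_j$.

While the hub is silent, the variables $\xi_j=x_j-\hat x_\star$ and $r_j=\hat x_j-\hat x_\star$ obey
$$\dot\xi_j=-D_j\xi_j+\eta U_jr_{j-1}+\eta U_{j+1}r_{j+1},\qquad D_j=H_j+\eta(U_j+U_{j+1}),\tag{4}$$
where $U_0=U_{k+1}=0$.

*Step 3: an ideal program for the path.* We use the following linear operations on $(\xi,r)$.

- $\mathrm{wait}(t)$ is the flow of (4) for time $t$ with $r$ fixed, and $\mathrm{wait}(\infty)$ is its limit.
- $\mathrm{send}(j)$ replaces $r_j$ by $\xi_j$.
- $\mathrm{settle}(S)$ is the limit of repeated rounds, each consisting of $\mathrm{wait}(\infty)$ followed by $\mathrm{send}(j)$ for all $j\in S$.

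For small $\eta$, a round is a contraction in $(r_j)_{j\in S}$. So $\mathrm{settle}(S)$ exists. It keeps $r_j$ for $j\notin S$, solves $D_jr_j=\eta U_jr_{j-1}+\eta U_{j+1}r_{j+1}$ for $j\in S$, and leaves $\xi$ at the equilibrium of (4).

The program is:

1. $\mathrm{settle}(\{1,\dots,k\})$.
2. $\mathrm{send}(0)$, $\mathrm{wait}(1)$, $\mathrm{send}(1)$.
3. For $j=2,\dots,l-1$ in turn: $\mathrm{wait}(\infty)$, $\mathrm{send}(j)$.
4. $\mathrm{wait}(1)$, $\mathrm{send}(l)$.
5. For $j=l+1,\dots,k$ in turn: $\mathrm{wait}(\infty)$, $\mathrm{send}(j)$.
6. $\mathrm{settle}(\{0,\dots,k-1\})$.

After line 1, the state depends only on the initial value $w$ of $r_0$. The program therefore defines a linear map $r\mapsto Gr$.

To compute $G$, put $\tilde\xi_j=\eta^{-j}\xi_j$ and $\tilde r_j=\eta^{-j}r_j$. Then (4) becomes
$$\dot{\tilde\xi}_j=-D_j\tilde\xi_j+U_j\tilde r_{j-1}+\eta^2U_{j+1}\tilde r_{j+1}.$$
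In these variables, the linear system solved in line 1 is nonsingular at $\eta=0$. Lines 2–5 are finitely many maps, each continuous at $\eta=0$. At $\eta=0$ the lines act as follows.

- After line 1, we have $\tilde\xi_0=0$, $\tilde\xi_1=w$ and $\tilde\xi_l=\tilde r_{l-1}=F_1w$.
- After line 2, we have $\tilde r_1=Xw$.
- After line 3, we have $\tilde r_{l-1}=F_1Xw$. We still have $\tilde\xi_l=F_1w$, because $\tilde r_{l-1}$ changed only in the last operation.
- After line 4, we have $\tilde r_l=XF_1w+(I-X)F_1Xw$.
- After line 5, we have $\tilde r_k=Mw$.

Returning to the original variables, line 6 keeps $r_k$ and makes $\|r_j\|=O(\eta)\|r_k\|$ for $j<k$. Hence
$$G=\eta^k\big(G_0+o(1)\big)\qquad(\eta\to0),$$
where the only nonzero block of $G_0$ is $M$, in position $(k,0)$.

Let $Z=\mathbf 1_{k+1}\otimes I_d$ and $Y=(cH_k)^{-1}[H_0,\dots,H_k]$. Then $YZ=I$ and $YG_0Z=M/c$. Apply Lemma 4 to $-ZY$ with $\varepsilon=\eta^k$. It allows us to fix $\eta>0$ such that
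$$\rho(G-ZY)>1.\tag{5}$$

*Step 4: an actual schedule.* Replace each settle by sufficiently many rounds, and then each infinite wait by a sufficiently long finite one. Preceded by $\mathrm{wait}(\infty)$, this finite program defines a map on $r$ as close to $G$ as we wish. Denote it again by $G$, so that (5) still holds.

One period consists of a silence of length $m^2$, then the finite program, and finally a broadcast by the hub. Every node broadcasts during the period. Write $\hat x_F=(\hat x_0,\dots,\hat x_k)$ and let $m\to\infty$.

During the silence, all states reach their equilibria up to an error tending to zero. In particular, $x_\star$ reaches $Y\hat x_F$. During the program, $x_\star$ moves by $O(1/m)$. Thus the period map converges to a map that ignores $x$ and acts on $\hat x$ by
$$\hat x_\star^+=Y\hat x_F,\qquad \hat x_F^+=Z\hat x_\star+G(\hat x_F-Z\hat x_\star).$$
For $r=\hat x_F-Z\hat x_\star$, this gives $r^+=(G-ZY)r$. By (5), the limit map is expanding.

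By Lemma 1, the period map is expanding for some finite $m$. It remains so after the coefficients of the weights are approximated by rationals. Lemma 2 now gives a $\mathcal W$-network with an expanding period map.

Finally, the maps $\hat x_i\leftarrow x_i$ of different agents commute. Separating simultaneous broadcasts by short intervals therefore perturbs the period map only slightly, and it remains expanding. ∎

**Remark 1.** If $\mathcal W$ has two elements, they are simultaneously diagonalizable by congruence. The block Jacobi iteration $x_i\leftarrow D_i^{-1}\sum_jA_{ij}x_j$ then splits into scalar averaging iterations, and it stays bounded even under the arbitrary delays of [10]. The divergence above comes from the two incomplete relaxations in lines 2 and 4, which do not respect this splitting.

**Remark 2.** For quadratic potentials, with every agent computing at every iteration, the algorithm of [8] includes the Euler scheme for (1). Round the broadcast times in Theorem 1(b) to the Euler grid. The resulting period maps converge to the continuous one as the step size tends to zero. By Lemma 1, every sufficiently small step size admits a divergent periodic schedule on this one network. Thus the admissible range of step sizes in [8] cannot be made independent of the delay bound.

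The schedule in Theorem 1(b) uses several time scales. We next consider agents that share a period but whose clocks are offset. For $W\in\mathcal W$, let $a_W$ be its least positive eigenvalue, and put
$$\kappa_W=\frac{\|W\|}{a_W},\qquad h_0=\max_{W\in\mathcal W}\frac{2}{a_W}\ln\big(1+\sqrt{\kappa_W}\big).$$

**Theorem 2.**

(a) *If $PQ+QP\succeq0$ for all $P,Q\in\mathcal W$, every $\mathcal W$-network reaches consensus for every common period $h\ge h_0$ and all phases.*

(b) *Otherwise, there are a $\mathcal W$-network, a set of its agents and a number $\tau>0$ with the following property. If these agents have phase $h-\tau$ and the others have phase $h$, the network diverges for every sufficiently large $h$.*

*Proof of (a).* If $Pz=0$, then $z^T(PQ+QP)z=0$. Hence $(PQ+QP)z=0$, that is, $PQz=0$. So the null space of each weight is invariant under all weights. Split $\mathbb R^d$ orthogonally into minimal subspaces invariant under $\mathcal W$. On each of them, every weight is zero or definite. We treat one such subspace and delete the edges of zero weight.

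Let $\tau_{ij}=(\phi_i-\phi_j)\bmod h\in[0,h)$, and let agent $i$ broadcast at $t>h$. Put $b_j=A_{ij}y_j(t-\tau_{ij})$. Evaluating (3), and then integrating it over $(t-h,t)$, gives
$$u_i(t^-)=e^{-hD_i}u_i(t-h)+\sum_{j:\tau_{ij}>0}e^{-\tau_{ij}D_i}b_j,$$
$$D_iy_i(t)=(I-e^{-hD_i})u_i(t-h)+\sum_{j:\tau_{ij}>0}(I-e^{-\tau_{ij}D_i})b_j.$$
Eliminating $u_i(t-h)$ yields
$$u_i(t^-)=N_iy_i(t)+\sum_{j:\tau_{ij}>0}\psi_{\tau_{ij}}(D_i)b_j,\tag{6}$$
where
$$N_i=D_i(e^{hD_i}-I)^{-1}\succ0,\qquad \psi_\tau(s)=\frac{e^{(h-\tau)s}-1}{e^{hs}-1}.$$

We claim that every edge $\{i,j\}$ with weight $W$ and distinct phases satisfies
$$\|\psi_{\tau_{ij}}(D_i)\|_W+\|\psi_{\tau_{ji}}(D_j)\|_W\le1.\tag{7}$$
Assume $\tau=\tau_{ij}\le h/2$, so that $\tau_{ji}=h-\tau$, and write $a=a_W$. Since $D_i-W$ is a sum of weights, the hypothesis gives
$$WD_i+D_iW\succeq2W^2\succeq2aW.$$
Hence $\|e^{-\tau D_i}\|_W\le e^{-a\tau}$.

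The function $\psi_{h-\tau}$ decreases on $(0,\infty)$, because $s/(1-e^{-s})$ increases. Also $D_i,D_j\succeq aI$. Therefore both $\|\psi_{h-\tau}(D_i)\|_W$ and $\|\psi_{h-\tau}(D_j)\|_W$ are at most
$$q=\sqrt{\kappa_W}\,\frac{e^{a\tau}-1}{e^{ah}-1}\le\frac{e^{a\tau}-1}{e^{ah/2}+1}\le\frac{1-e^{-a\tau}}{1+e^{-a\tau}}.$$
The first inequality uses $h\ge h_0$. Since $\psi_\tau(s)=e^{-\tau s}(1-\psi_{h-\tau}(s))$, the left side of (7) is at most $e^{-a\tau}(1+q)+q\le1$. This proves the claim.

Insert (6) into (2), and use
$$y^T(D+A)y=\sum_{\{i,j\}}\|y_i+y_j\|_{A_{ij}}^2.\tag{8}$$
Summing over the broadcasts in $(h,T]$ gives
$$V(h)-V(T)=\sum_{h<t\le T}\sum_i\|y_i(t)\|_{N_i}^2+\sum_{\{i,j\}}\Sigma_{ij},$$
where $\Sigma_{ij}$ collects the remaining terms belonging to the edge $\{i,j\}$.

If $\phi_i=\phi_j$, then $\Sigma_{ij}$ is a sum of squares. Otherwise the two endpoints broadcast alternately. Let $w_1,\dots,w_K$ be their increments in $(h,T]$ in chronological order, and let $w_0$ be the preceding one. With $W=A_{ij}$,
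$$\Sigma_{ij}=\sum_{p=1}^K\Big(\tfrac12\|w_p\|_W^2+\langle\Psi_pw_p,w_{p-1}\rangle_W\Big),$$
where $\Psi_p$ alternates between the two matrices in (7). The cross term is at least
$$-\tfrac12\|\Psi_p\|_W\big(\|w_p\|_W^2+\|w_{p-1}\|_W^2\big).$$
So (7) gives $\Sigma_{ij}\ge-\frac12\|w_0\|_W^2$, uniformly in $T$.

Since $V\ge0$, the increments are square summable. The sequence $p\mapsto y_i(\phi_i+ph)$ is a linear output of the iterated period map. As it tends to zero, it does so geometrically. Thus $\hat x$ converges exponentially. By (1), so does $x$, necessarily to the same limit, and this limit lies in $\mathrm{null}(L)$.

*Proof of (b).* By continuity, there are $P,Q\in\mathcal C$ with rational coefficients and a rational $\epsilon>0$ such that
$$K=PQ+QP+\epsilon(P^2+Q^2)$$
has a negative eigenvalue. Take the scaled path on nodes $1,\dots,5$ with unit masses and consecutive weights $Q,\epsilon P,\epsilon Q,P$. Give node 3 the phase $h-\tau$ and the others the phase $h$.

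Let $J=D^{-1}A$, and let $\Gamma$ be the coordinate projector onto node 3. As $h\to\infty$, the state at time $h-\tau$ tends to $J\hat x(0)$. The period map therefore converges to a map that ignores $x$ and acts on $\hat x$ by
$$S(\tau)=J+D^{-1}(I-e^{-\tau D})A\Gamma(J-I).\tag{9}$$

The matrix $J$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$. By (8), its eigenspace for $-1$ is the range of the block column $Z$ with blocks $(-1)^iI_d$. The spectral projector is $ZY$, where $Y=\bar D^{-1}Z^TD$ and $\bar D=\sum_iD_i$. We compute
$$YS'(0)Z=-2YA\Gamma Z=2\bar D^{-1}(D_2A_{23}+D_4A_{43})=2\epsilon\bar D^{-1}K.$$
This matrix has a negative eigenvalue, since $\bar D\succ0$. Lemma 4 gives $\rho(S(\tau))>1$ for some $\tau>0$. By Lemma 1, the period map is expanding for all large $h$. Lemma 2 completes the proof, after rescaling time. ∎

**Remark 3.** If all phases are equal, the proof of (a) does not need (7). Synchronous periodic broadcasting therefore gives consensus for all weights and all periods under Assumption 1. The instability in (b) is caused by the clock offset.

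**Corollary 1.** *The conclusion of Theorem 2(a) holds whenever all weights are definite with condition number at most $3+2\sqrt2$. For $d=2$, no larger constant has this property.*

*Proof.* For $P\succ0$ with condition number $\kappa$, the Kantorovich inequality [11] states that
$$z^TPz\ge\frac{2\sqrt\kappa}{1+\kappa}\|z\|\|Pz\|.$$
For $\kappa\le3+2\sqrt2$, the factor is at least $1/\sqrt2$. So $Pz$ and $Qz$ are both within angle $\pi/4$ of $z$, and $(Pz)^TQz\ge0$. Sharpness is shown in §5.1. ∎

The matrix inequality used here is classical; see Strang [12].

We now show that a state-dependent test removes the restriction on the weights. Each agent has a sequence of *slots*, starting at time zero. It broadcasts at time zero, and at a later slot $t$ if and only if
$$4\,e_i(t^-)^Tu_i(t^-)\le e_i(t^-)^TD_ie_i(t^-).\tag{10}$$

**Theorem 3.** *Let a network satisfy Assumption 1. Suppose that the gaps between the slots of each agent lie in an interval $[\underline h,\bar h]\subset(0,\infty)$, and that neighbors share no positive slot. Then (1) with (10) reaches consensus.*

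*Proof.* Simultaneous broadcasters are not adjacent. Hence (2) and (10) give
$$V(t)-V(t^-)\le-\tfrac14y^TDy.$$
Let $I_k=(k\bar h,(k+1)\bar h]$, and put
$$\alpha_k=\sum_{t\in I_k}\|y(t)\|,\qquad\beta_k=\sup_{I_k}\|u\|,\qquad\Omega_k=V(k\bar h)+\|u(k\bar h)\|^2.$$
Below, $C$ denotes constants depending only on the network, $\underline h$ and $\bar h$.

Each $I_k$ contains boundedly many slots, so $\sum_{k\ge p}\alpha_k^2\le C\Omega_p$. By (3), there is $\vartheta\in(0,1)$ such that
$$\beta_k\le C\vartheta^{k-p}\|u(p\bar h)\|+C\sum_{j=p}^k\vartheta^{k-j}\alpha_j\qquad(k\ge p).$$
Young's convolution inequality gives $\sum_{k\ge p}\beta_k^2\le C\Omega_p$.

Every agent $i$ has a slot $t\in I_k$. If it broadcasts there, then $\|e_i(t^-)\|\le\alpha_k$. If it does not, the failure of (10) gives $\|e_i(t^-)\|\le C\beta_k$. Now $L\hat x=De-u$, and $\hat x$ varies by at most $\alpha_k$ over the window. Therefore $\|L\hat x\|\le C(\alpha_k+\beta_k)$ throughout $I_k$.

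Since $V\le C\|L\hat x\|^2$, we obtain $\sum_{k>p}\Omega_k\le C\Omega_p$ for every $p$. The tails of $\sum_k\Omega_k$ thus decrease geometrically. It follows that $u$, $L\hat x$ and $e$ tend to zero exponentially, which proves the theorem. ∎

**Remark 4.** Condition (10) is a sufficient-decrease test of the kind used in coordinate descent. It involves no eigenvalue, auxiliary variable or global quantity, and the minimum inter-event time $\underline h$ can be arbitrarily large. The theorem applies when the slots are the broadcast times of Theorem 1(b).

## 4. Leader-follower Matrix-weighted Networks

As in [1], let some agents be attached to external inputs, all equal to a constant $v_0$, through weights $B_{il}\succeq0$. Put $B_i=\sum_lB_{il}$. The protocol is
$$\dot x_i=u_i=-\sum_jA_{ij}(x_i-\hat x_j)-B_i(x_i-v_0).\tag{11}$$

**Assumption 2.** $\sum_iB_i\succ0$.

A *leader-follower $\mathcal W$-network* satisfies Assumptions 1 and 2 and has all nonzero $A_{ij}$ and $B_{il}$ in $\mathcal W$. Consensus now means that every $x_i$ converges exponentially to $v_0$.

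**Theorem 4.** *Theorems 1 and 2 hold for leader-follower $\mathcal W$-networks under (11), with the same $h_0$. Theorem 3 holds under Assumptions 1 and 2, with $D_i+B_i$ in place of $D_i$ in (10).*

*Proof.* Translate so that $v_0=0$, and absorb $B_i$ into $D_i$. Then (1)–(3) hold unchanged, and the new matrix $L$ is positive definite.

For Theorem 1(a), regard the input as an additional agent with constant state, and let it play the role of agent 1. In each scalar system, every agent is reachable from it by Assumptions 1 and 2.

For Theorem 2(a), the matrix $D_i-A_{ij}$ is still a sum of elements of $\mathcal W$, so (7) holds. The right side of (8) gains the nonnegative term $\sum_i\|y_i\|_{B_i}^2$, which can be dropped. The proof of Theorem 3 is unchanged.

For the two divergence statements, give every node of the scaled network the input weight $B_i=\beta\sum_aW_a$, with $\beta>0$ rational. The period map in Theorem 1(b) and the limit map in Theorem 2(b) are continuous at $\beta=0$. They remain expanding for small $\beta$, and the constructions finish as before. ∎

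## 5. Examples

### 5.1 A Family Showing Both Thresholds

For $0\le s<1$, let $\mathcal W=\{P,Q\}$ with
$$P=\begin{bmatrix}1+s&0\\0&1-s\end{bmatrix},\qquad Q=\begin{bmatrix}1&s\\s&1\end{bmatrix}.$$
Both matrices have condition number $(1+s)/(1-s)$. They commute only for $s=0$, and $PQ+QP$ has eigenvalues $2(1\pm\sqrt2\,s)$.

For every $s>0$, some $\mathcal W$-network therefore diverges under a periodic schedule. Long common periods work for all $\mathcal W$-networks and all phases exactly when $s\le1/\sqrt2$. This is equivalent to the condition number being at most $3+2\sqrt2$.

### 5.2 Five Agents with One Early Clock

Consider the path with the positive definite weights
$$A_{12}=\begin{bmatrix}59&-2\\-2&1\end{bmatrix},\quad A_{23}=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad A_{34}=\begin{bmatrix}5&2\\2&1\end{bmatrix},\quad A_{45}=\begin{bmatrix}1&-2\\-2&59\end{bmatrix}.$$
By Remark 3, it reaches consensus under synchronous broadcasts of any period. Now let agent 3 broadcast earlier than the others by $\tau=1/60$.

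Here $D_2=\mathrm{diag}(60,6)$. Put $b=(1,-1)^T$ and $g=A_{23}b=(-1,-3)^T$. For $\lambda\le-1$, define
$$z(\lambda)=(\lambda^2D_2-A_{12})^{-1}\big[I+(\lambda-1)(I-e^{-\tau D_2})\big]g,\qquad f(\lambda)=\tfrac12g^Tz(\lambda).$$
Then
$$f(-1)=1+(1-e^{-1})-3(1-e^{-1/10})>1.3,$$
and $f(\lambda)\to0$ as $\lambda\to-\infty$. So $f(\lambda)=1$ for some $\lambda<-1$.

Let $\Pi$ exchange the two coordinates. Using $I-\Pi=bb^T$ and $D_3b=2b$, substitution in (9) shows that
$$(z/\lambda,\ z,\ b/\lambda,\ -\Pi z,\ -\Pi z/\lambda)$$
is an eigenvector of $S(\tau)$ with eigenvalue $\lambda$. The five agents thus diverge for every sufficiently long period.

## 6. Conclusion

For agents that use their own current states, non-commutativity is exactly the property of a weight set that allows a schedule with bounded gaps to destroy consensus on some network. Under a long common period, an indefinite anticommutator plays this role. Both criteria hold with and without leaders.

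The networks constructed in Theorem 1(b) may be large and may diverge slowly, and we have not estimated their size. It remains open which weight sets are safe under a degree bound, and whether Theorem 2(a) extends to $h<h_0$.

## 7. Appendix

**Lemma 1.** *The set of expanding maps is open.*

*Proof.* Suppose that $\Phi$ expands $(z,z)$. There is a circle about the origin, of radius greater than one and disjoint from the spectrum, whose exterior spectral projector does not annihilate $(z,z)$. This projector depends continuously on $\Phi$. ∎

The next lemma is an equitable-partition construction.

**Lemma 2.** *Take a scaled network whose weights have rational coefficients. Let its input weights $B_i$ be all zero, or all in $\mathcal C$ with rational coefficients. Then there are $\omega>0$ and a $\mathcal W$-network, leader-follower in the second case, with one class of agents for each node and with the following property. For every solution $x$ of the scaled network, assigning $x_i(\omega t)$ to all agents of class $i$ gives a solution, with broadcast times divided by $\omega$.*

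*Proof.* Choose $\omega$ such that on every edge
$$\frac{\omega A_{ij}}{m_im_j}=\sum_ak_{ij}^aW_a$$
with integers $k_{ij}^a\ge2$, and such that each $\omega B_i/m_i$ has integer coefficients. Take an integer $N\ge\max_{ij}\sum_ak_{ij}^a$. Class $i$ is $\{i\}\times\{1,\dots,m_i\}\times\mathbb Z_N$.

For each edge with $i<j$, choose disjoint sets $S_{ij}^a\subset\mathbb Z_N$ of $k_{ij}^a$ consecutive residues. Join $(i,p,z)$ to $(j,p',z')$ with weight $W_a$ when $z'-z\in S_{ij}^a$. Attach each agent of class $i$ to inputs by weights from $\mathcal W$ that sum to $\omega B_i/m_i$. Each agent of class $i$ has total weight $\omega A_{ij}/m_i$ toward class $j$, which proves the statement about solutions.

Since $S_{ij}^a$ contains two consecutive residues, the edges of weight $W_a$ connect all agents of classes $i$ and $j$. They therefore form a connected spanning subgraph. If $x$ is a null vector of the Laplacian, then $W_ax_v$ is independent of the agent $v$ for every $a$. As $\sum_aW_a\succ0$, Assumption 1 follows. Assumption 2 is immediate in the second case. ∎

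**Lemma 3.** *Let $P,Q\in\mathcal C$ and $R=P^{-1}Q$. If $f$ is positive on the spectrum of $R$, then $f(R)$ is a finite product of matrices $H^{-1}U$ with $H,U\in\mathcal C$.*

*Proof.* Let $\lambda_1,\dots,\lambda_p>0$ be the distinct eigenvalues of $R$. For $c>0$, the matrix $cI+R=P^{-1}(cP+Q)$ and its inverse both have the required form. It suffices to show that the vectors $(\ln(c+\lambda_a))_{a=1}^p$, for $c>0$, generate $\mathbb R^p$ as an additive group.

The map $(c_1,\dots,c_p)\mapsto\big(\sum_b\ln(c_b+\lambda_a)\big)_a$ has the Cauchy matrix $[1/(c_b+\lambda_a)]$ as its Jacobian. This is nonsingular when the $c_b$ are distinct. The group therefore contains an open set, and so equals $\mathbb R^p$. ∎

The last lemma is standard first-order perturbation theory [13].

**Lemma 4.** *Let $-1$ be a semisimple eigenvalue of $T$ with spectral projector $ZY$, where $YZ=I_d$. Let $T_\varepsilon=T+\varepsilon T'+o(\varepsilon)$ as $\varepsilon\downarrow0$. If $YT'Z$ has an eigenvalue $\mu_0$ with negative real part, then $\rho(T_\varepsilon)>1$ for all small $\varepsilon>0$.*

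*Proof.* In a basis adapted to the projector, $T=\mathrm{diag}(-I_d,T_2)$ with $T_2+I$ nonsingular. Dividing the first $d$ rows by $\varepsilon$ shows that
$$\varepsilon^{-d}\det(T_\varepsilon+I-\varepsilon\mu I)\longrightarrow\det(YT'Z-\mu I)\det(T_2+I),$$
locally uniformly in $\mu$. By Hurwitz's theorem, $T_\varepsilon$ has an eigenvalue $-1+\varepsilon\mu_0+o(\varepsilon)$. ∎
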